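# From Weight Decay to the Cube Root of Two: On the Asymptotically Optimal Weights of a Shallow Multi-Channel CNN Measuring a Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the weights of a trained convolutional network be derived from its task? Dagès, Lindenbaum and Bruckstein asked this for estimating the radius of a centred pulse of unknown intensities. They designed one channel by hand and left the multi-channel case open. We describe the global optima of training with vanishing weight decay over all one-hidden-layer ReLU CNNs, with any number of channels. The results hold for noiseless signals, in the limit of high resolution and small minimal contrast, and cover all channels except a vanishing share of the norm. For bright pulses, the hand design with a two-point derivative filter is optimal if and only if filters have at most ten taps. It is then unique up to symmetries and duplication, and unknown polarity adds one type of channel. As filters grow longer, the number of channels in an optimal network tends to infinity, although one channel solves the bright-pulse task exactly. Only two filter shapes survive: a ramp, repeated with an explicit continuous distribution of biases, and a split filter whose breakpoints are set by $\sqrt[3]{2}$. For bright disks and $2\times2$ filters, accurate networks of asymptotically least norm consist of Roberts crosses.

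## 1 Introduction

Trained networks are usually explained by inspecting their weights after the fact. A stronger form of understanding would predict the weights from the task and the training objective.

Dagès, Lindenbaum and Bruckstein [5] proposed a well-posed test: a shallow CNN must measure the radius of a pulse or a disk, whatever its foreground and background intensities. They designed a one-channel network in which the flat part of the ReLU removes the contrast, and found that training with $L^2$ regularisation produces something similar. With several channels they observed compensation between channels, whose analysis they left open. The task then has many exact solutions, and one must find which of them the objective prefers.

For wide networks, weight decay defines a convex problem over neurons [2,10,11]. Its solutions are well understood for scalar inputs [3,6,13]. For CNNs there are convex reformulations [7] and results on linear networks [8]. Closest to our method are the dual certificates that identify Fourier features in algebraic tasks [9], and the discovery that the obvious network for parity does not have least norm [1]. Optimal sinusoidal filters are known for a contrastive loss [14]. These works do not determine the filters of a ReLU CNN on a geometric task with overlapping windows and free biases.

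We do so for the noiseless task of [5], with one hidden layer, as the resolution grows and the minimal contrast tends to zero. Our contributions are as follows.

(a) For filters with at most ten taps, we find the optimal filters, biases and weight maps, for known and unknown polarity. These solutions stop being optimal at eleven taps (Theorem 1).

(b) In the limit of long filters, we solve the problem in closed form. The optimum has two filter shapes and an unbounded number of channels, whose compensation is governed by Abel's integral equation (Theorem 2).

(c) For bright disks and $2\times2$ filters, we show that norm minimisation selects the edge detector of Roberts [12], and we derive its weight map (Theorem 3).

These are statements about global optima. We do not analyse gradient descent, for which see [4,15]. The longer proofs are in the Appendix (App.).

## 2 Exercise on one-dimensional pulses with many channels

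### 2.1 Task and data

Fix the number $k\ge2$ of filter taps. A signal has pixels $|i|\le M+2k$ and a radius $r\in\{k+1,\dots,k+M\}$:
$$y_i=\begin{cases}f&\text{if }|i|\le r,\\ b&\text{if }|i|>r,\end{cases}\qquad b,f\in[0,1].$$
In task $(+)$ the polarity is positive, $f-b\ge\delta$. In task $(\pm)$ we only know that $|f-b|\ge\delta$.

Let $\bar r=k+(M+1)/2$. Put $w_r=\bar r-r$ for every possible radius, and $w_r=0$ for other integers. All norms are Euclidean or $L^2$, so $\|w\|^2\sim M^3/12$.

### 2.2 Neural model

The network has finitely many channels. Channel $c$ has a filter $h_c\in\mathbb R^k$, a bias $\beta_c$ and a weight map $a_c$:
$$\mathcal R(y)=b_a+\sum_c\sum_X a_c(X)\,\sigma\big(\langle h_c,y|_X\rangle+\beta_c\big).$$
Here $\sigma(t)=t_+$, and $X$ runs over the windows of $k$ consecutive pixels, without padding. As in [5], biases are not penalised:
$$J=\mathbb E(\mathcal R(y)-r)^2+\frac\lambda2\sum_c\big(\|h_c\|^2+\|a_c\|^2\big).$$
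The data distribution is arbitrary, provided its support contains all signals of the task.

By homogeneity of $\sigma$, the least penalty over rescalings of the channels is $\lambda\mathcal N$, where $\mathcal N=\sum_c\|h_c\|\|a_c\|$ [10]. We use the normalised norm
$$N=\delta\,\mathcal N/\|w\|.$$
A network is *exact* if it outputs $r$ on every signal. Let $\mathcal N^*$ and $N^*$ be the infima of $\mathcal N$ and $N$ over exact networks. They are finite by Lemma 1 below.

**Definition 1.** Fix $k$, and take a sequence of networks with $M\to\infty$ and $\delta\to0$ at any relative speed. It is *accurate* if $\sup_y|\mathcal R(y)-r|=o(M)$. It is *optimal* if it is accurate and $N\le N^*+o(1)$.

Minimising $J$ with small enough weight decay gives optimal sequences. Indeed, suppose $J\le\inf J+\lambda$, the infimum being over all widths. Then $\mathcal N\le\mathcal N^*+1$, and the mean squared error is at most $\lambda(\mathcal N^*+1)$. The first bound makes $\mathcal R$ Lipschitz in $(b,f)$, uniformly in $\lambda$. The second then forces uniform error at most $1$ once $\lambda$ is small enough for the given $M,\delta,k$ and distribution.

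**Describing the weights.** Channels can be duplicated at no cost, so we describe a network through a random channel. Remove channels with $a_c=0$, absorb those with $h_c=0$ into $b_a$, and rescale the others so that $\|h_c\|=1$. Draw a channel $(h,\beta,a)$ with probability proportional to $\|a\|$. Independently, draw $b$ uniformly in $[0,1]$.

For $x\ge0$, let $a^+(x)$ be the weight of the window $\{x+1,\dots,x+k\}$, and $a^-(x)$ that of its mirror image. Define
$$S_j=h_1+\dots+h_j,\qquad H=S_k,\qquad s=\frac{\beta+Hb}{\delta},\qquad \xi^\pm=\frac{\langle a^\pm,w\rangle}{\|a\|\|w\|}.$$
Thus $s$ is the effective bias on the background, in units of $\delta$.

The vector $\xi=(\xi^+,\xi^-)$ lies in the unit disk, and determines $a/\|a\|$ when it lies on the unit circle. The value $(1,0)$ means a map that decreases affinely on the right half and vanishes on the left. The values $\pm(1,1)/\sqrt2$ mean symmetric V-shaped maps.

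Allowing $s=\pm\infty$, the triple $(h,s,\xi)$ lives in a compact space. A *limit law* is a subsequential weak limit of its distribution. It ignores channels whose total share of the norm vanishes, although these may still affect the output.

### 2.3 What would weight decay do?

If the window $\{x+1,\dots,x+k\}$ contains the edge, it has $j=r-x\in\{1,\dots,k-1\}$ foreground pixels. The pre-activations on this window and its mirror image are
$$\beta+Hb+(f-b)S_j^\pm,\qquad S_j^+=S_j,\quad S_j^-=H-S_{k-j}.\tag{1}$$
It is therefore convenient to work with partial sums of filters.

A *path* is a vector $v=(v_0,\dots,v_k)\ge0$ with $v_0=v_k=0$. Its increments are denoted $\nabla v$. Summation by parts and Cauchy–Schwarz give
$$\sum_jv_j\le g\|\nabla v\|,\qquad g=\sqrt{k(k^2-1)/12}.\tag{2}$$
Equality holds only for the parabolas $v_j\propto j(k-j)$. Their increments are multiples of the unit *ramp* filter $h^{\rm ramp}_i=(\frac{k+1}2-i)/g$.

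#### Networks from paths

A *scheme* is a finite family of paths $t^c$ and real coefficients $\alpha_c$ such that
$$\sum_c\alpha_c\sum_j\varphi(t_j^c)=\varphi(1)\quad\text{whenever }\varphi(0)=0.\tag{3}$$
In words, visits to every positive level except $1$ cancel. The *cost* of the scheme is $\sum_c|\alpha_c|\|\nabla t^c\|$.

**Lemma 1.** *A scheme of cost $\kappa$ gives exact networks with $N\to\kappa$ for task $(+)$, and with $N\to\sqrt2(\kappa+1/g)$ for task $(\pm)$.*

*Proof.* Share each coefficient equally between its path and the reversed path. This preserves the cost and gives $\sum_c\alpha_c\sum_j(j-k/2)\varphi(t^c_j)=0$. Set
$$h_c=-\nabla t^c/\delta,\qquad\beta_c=1,\qquad a_c^+(x)=\alpha_c(\bar r-k/2-x)\quad(2\le x<k+M),$$
with all other weights zero. Write $\gamma=(f-b)/\delta$. Flat windows output $1$, and windows on the right edge output $1-\min(\gamma t_j^c,1)$. By (3), the network computes $(r-\bar r)\min(\gamma,1)$ up to a constant. This solves task $(+)$.

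For task $(\pm)$, also set $a_c^-=a_c^+$. The output becomes
$$(r-\bar r)\big(\min(\gamma,1)+\min(-\gamma,1)\big)=(r-\bar r)(1-|\gamma|).$$
Let $v$ be the parabola with $\sum v_j=1$. Add a channel with filter $\nabla v/\delta$, zero bias, and weights $x+k/2-\bar r$ on the same range in both halves. It contributes $(r-\bar r)|\gamma|$. Finally, $\|\nabla v\|=1/g$, and the vector $(\bar r-k/2-x)_x$ has norm $(1+O(1/M))\|w\|$. ∎

The single path $(0,1,\dots,1,0)$, with coefficient $1/(k-1)$, is a scheme of cost $\sqrt2/(k-1)$. For task $(+)$ it gives the design of [5], with the two-point derivative filter
$$h^{\rm two}=(-1,0,\dots,0,1)/\sqrt2.$$

#### What every accurate network must do

Conversely, every accurate sequence satisfies a version of (3).

A *test function* is a map $\Psi:[0,\infty)\to\mathbb R$ that vanishes at $0$, is Lipschitz on $[0,1)$, and equals $\Psi_0+\Psi_1t$ on $[1,\infty)$. It may jump at $1$. For task $(+)$ we require $\Psi_1=0$. Put
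$$[\Psi](v,z)=z\sum_j\Psi(v_j/z)\qquad(0<z<\infty),$$
with $[\Psi](v,0)=\Psi_1\sum_jv_j$ and $[\Psi](v,\infty)=0$. Writing $v^\pm=(\mp\operatorname{sgn}(s)S)_+$, define
$$T_\Psi=\begin{cases}\xi^+[\Psi](v^+,|s|)+\xi^-[\Psi](v^-,|s|)&\text{for task }(+),\\[2pt] \frac12(\xi^++\xi^-)\,[\Psi](|S|,|s|)&\text{for task }(\pm).\end{cases}$$

A number $N$ and a law of $(h,s,\xi)$ form an *admissible pair* if $H=0$ almost surely on $\{|s|<\infty\}$, and
$$N\,\mathbb E\,T_\Psi=\Psi_0\quad\text{for every test function }\Psi.\tag{4}$$

**Lemma 2** (App. A.1). *If $N$ converges to a finite limit along an accurate sequence, this limit and any limit law form an admissible pair. If the networks have at most $C$ channels, there is also an admissible pair with the same $N$ whose law has at most $C$ atoms and no other mass.*

One test function will give the lower bounds for both short and long filters. Let $n(t)=\#\{j:t_j\ge1\}$, and define
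$$K=\inf_{n(t)\ge1}\frac{\|\nabla t\|+g^{-1}\sum_{t_j<1}t_j}{n(t)},\tag{5}$$
the infimum being over paths. The second term in the numerator charges for cancelling the visits below level $1$, at the best rate allowed by (2). Set
$$\Phi(t)=-t/g\quad(t<1),\qquad \Phi(t)=\begin{cases}K&\text{for task }(+)\\ K+(1-t)/g&\text{for task }(\pm)\end{cases}\quad(t\ge1).$$
By (2) and (5), every path and every $z\in[0,\infty]$ satisfy
$$-\|\nabla v\|\le[\Phi](v,z)\le\|\nabla v\|.\tag{6}$$

Define the *score* of a channel as $Q=T_\Phi$ for task $(+)$ and $Q=\sqrt2\,T_\Phi$ for task $(\pm)$. We have $\|\nabla v^+\|^2+\|\nabla v^-\|^2\le1$ and $\|\nabla|S|\|\le1$. Hence (4) and (6) give, for every admissible pair,
$$Q\le1,\qquad N\,\mathbb EQ=\begin{cases}K&\text{for task }(+),\\ \sqrt2(K+1/g)&\text{for task }(\pm).\end{cases}\tag{7}$$
This bounds $N$ from below. When the bound is attained, almost every channel has score $1$.

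#### Exemplar exercise: short filters

**Lemma 3.** *If $k\le10$, then $K=\sqrt2/(k-1)$, and only the path $(0,1,\dots,1,0)$ attains it.*

*Proof.* Truncating values above $1$ strictly lowers the ratio in (5), so assume $t\le1$. Let $p$ and $k-q$ be the first and last indices where $t=1$. Let $d$ consist of the first $p$ increments. Since $g^2\le82.5$, we have $\sqrt2/g>3/20$. We claim that
$$\|d\|+\frac3{20}\sum_{j<p}t_j\ge1-\frac{2(p-1)}9,\tag{8}$$
with equality only for $p=1$.

For $p\ge3$, the bound $\|d\|\ge p^{-1/2}$ suffices. For $p=2$ we have $d=(t_1,1-t_1)$. As $113^2+140^2<180^2$,
$$\|d\|>\tfrac{113}{180}t_1+\tfrac{140}{180}(1-t_1)=\tfrac79-\tfrac3{20}t_1.$$
This proves (8).

The same holds for the last $q$ increments $d'$, and $\sqrt2\|\nabla t\|\ge\|d\|+\|d'\|$. So $\sqrt2$ times the numerator in (5) is at least
$$2-\frac{2(p+q-2)}9\ge\frac{2(k+1-p-q)}{k-1}\ge\frac{2n(t)}{k-1}.$$
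Equality requires $p=q=1$ and $n(t)=k-1$. ∎

Now take an optimal sequence with $k\le10$. Lemma 1 matches the lower bound (7), so $Q=1$ almost surely under every limit law. For $v\ne0$, the equality cases of (6) are as follows.

- The upper bound is attained only by $v=z(0,1,\dots,1,0)$.
- The lower bound is attained only by parabolas, with $\max v<z<\infty$ or, for task $(\pm)$, with $z=0$.

All these paths are positive at every interior index.

For task $(+)$, equality in Cauchy–Schwarz gives $|\xi^\pm|=\|\nabla v^\pm\|$, and each nonzero $v^\pm$ is an equality case. Since $v^+$ and $v^-$ have disjoint supports, exactly one is nonzero. For task $(\pm)$, we get $\xi=\pm(1,1)/\sqrt2$, the path $|S|$ is an equality case, and $\|\nabla|S|\|=\|\nabla S\|$ prevents $S$ from changing sign. In both tasks, the nonzero entries of $\xi$ are positive in the first equality case and negative in the second.

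Apply (4) to $\Psi(t)=t\,\mathbf 1_{t<1}$. Only the second case with $z>0$ contributes, always negatively, so it has probability zero.

For task $(\pm)$, finally take $\Psi(t)=t$. The two remaining types have $\sum_j|S_j|=(k-1)/\sqrt2$ and $g$, so their probabilities are inversely proportional to these numbers.

#### Extensions

*Going to eleven taps.* Consider the paths
$$(0,\tfrac14,1,\dots,1,\tfrac14,0),\qquad(0,\tfrac12,1,\dots,1,\tfrac12,0),\qquad(0,\tfrac14,\tfrac12,\dots,\tfrac12,\tfrac14,0),$$
with coefficients $1$, $(k-3)/2$ and $-1$. Visits to $\frac14$ and $\frac12$ cancel, and the weighted number of visits to $1$ is $(k-1)(k-3)/2$. The increments have norms $\sqrt5/2$, $1$ and $1/2$. After normalisation, we obtain a scheme of cost
$$\frac{k-2+\sqrt5}{(k-1)(k-3)}.$$
This is below $\sqrt2/(k-1)$ when $k-3>(1+\sqrt5)(1+\sqrt2)\approx7.81$. We have proved the following.

**Theorem 1.** *Take any optimal sequence with $2\le k\le10$.*

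1. *For task $(+)$, $N\to\sqrt2/(k-1)$. Every limit law is supported on $h=\pm h^{\rm two}$, $s=\pm1/\sqrt2$, with $\xi=(1,0)$ if these two signs agree and $\xi=(0,1)$ otherwise.*
2. *For task $(\pm)$, $N\to2/(k-1)+\sqrt2/g$. Every limit law is supported on two types of channel:*

| Filter $h$ | Bias $s$ | Weight map $\xi$ | Part of $N$ |
|---|---|---|---|
| $\pm h^{\rm two}$ | $\pm1/\sqrt2$ | $(1,1)/\sqrt2$ | $2/(k-1)$ |
| $\pm h^{\rm ramp}$ | $0$ | $-(1,1)/\sqrt2$ | $\sqrt2/g$ |

*For every $k\ge11$, optimal sequences have $\limsup N$ strictly below these values.*

The four channels in item 1 are the hand-designed one and its images under mirroring and under $(h,\beta)\mapsto(-h,-\beta)$. The latter operation changes a neuron only by an affine function.

*Keeping the contrast fixed.* The pulse experiments of [5] use $k=5$ and $\delta\approx0.2$. For exact networks, the lower bound holds at these values without taking any limit.

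**Proposition 1** (App. A.2). *For task $(+)$ with $k\le7$, $\delta\le1/2$ and $M\ge2$, every exact network has $N\ge\sqrt2/(k-1)$. The hand design attains this up to a factor $1+O(1/M)$.*

#### Modified exercise: from short to long filters

For large $k$, a path becomes a nonnegative function $t\in H_0^1(0,1)$. Put
$$\rho=\sqrt[3]2,\qquad\theta=\rho^2-1,\qquad A=\sqrt{12}/\theta\approx5.897.$$
Let $t_*$ be symmetric about $1/2$, with
$$t_*(x)=\min\Big\{\frac{(1+2x)^2-1}{\theta},\,1\Big\}\qquad(0\le x\le\tfrac12).$$
Direct integration gives
$$\|t_*'\|=\frac4{\sqrt3\,\theta},\qquad\int_{t_*<1}t_*=\frac{4/3-\rho}\theta,\qquad|\{t_*=1\}|=2-\rho=\rho\theta.\tag{9}$$
This path solves the continuum version of (5).

**Lemma 4.** *Every nonnegative $t\in H^1_0(0,1)$ satisfies*
$$\|t'\|+\sqrt{12}\int_{t<1}t\ \ge\ A\,|\{t\ge1\}|,$$
*with equality exactly for $t=0$ and $t=t_*$.*

*Proof.* The claim is clear if $t$ never reaches $1$. Otherwise, let $p$ and $1-q$ be the first and last points where it does. As in Lemma 3, it suffices to prove
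$$\frac{\|t'\|_{L^2(0,p)}}{\sqrt2}+\sqrt{12}\int_0^pt\ \ge\ A\big(\tfrac12-p\big)\tag{10}$$
and add its mirror image. For $p\ge1/2$ this holds strictly, so assume $p<1/2$.

Write $t'=1/p+e$ on $(0,p)$, where $\int e=0$. Then
$$\int_0^pt=\frac p2+\int_0^p\Big(\frac p2-x\Big)e\,dx\ \ge\ \frac p2-\sqrt{p^3/12}\,\|e\|.$$
A second use of Cauchy–Schwarz gives
$$\sqrt{(1/p+\|e\|^2)/2}\ \ge\ \sqrt{(1/2-p^3)/p}+p^{3/2}\|e\|.$$
With $\tau=2p$ and $F(\tau)=\sqrt{4/\tau-\tau^2}$, the left side of (10) is therefore at least $(F(\tau)+\sqrt3\tau)/2$.

The function $F$ is strictly convex on $(0,1)$, since $F^3F''=12(\tau^{-4}-\tau^{-1})$. Using $\rho^3=2$, one finds
$$F(\rho-1)=\sqrt3(1+\rho),\qquad F'(\rho-1)=-A-\sqrt3.$$
Its tangent at $\rho-1$ is thus $A(1-\tau)-\sqrt3\tau$, which proves (10).

Equality forces $p=q=(\rho-1)/2$ and $t=1$ on $[p,1-q]$. The two Cauchy–Schwarz equalities then determine $e$ on each side. So there is at most one nonzero extremal, and $t_*$ is one by (9). ∎

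To attain this bound, the visits of $t_*$ to levels below $1$ must be cancelled by parabolas $P_u(x)=4ux(1-x)$, all with negative coefficients. The time spent at level $y\in(0,1)$ has density $\theta/(2\sqrt{1+\theta y})$ for $t_*$. For $P_u$, it has density $1/(2\sqrt{u(u-y)})$ on $(0,u)$. We thus need a nonnegative solution of Abel's equation
$$\int_y^1\frac{m(u)\,du}{2\sqrt{u(u-y)}}=\frac\theta{2\sqrt{1+\theta y}}.\tag{11}$$
The elementary integral
$$\int_y^1\frac{du}{(1+\theta u)\sqrt{(1-u)(u-y)}}=\frac\pi{\sqrt{(1+\theta)(1+\theta y)}}$$
provides one:
$$m(u)=\frac{\theta\rho}{\pi(1+\theta u)}\sqrt{\frac u{1-u}}.$$

Hence, for bounded Borel $\varphi$,
$$\int_0^1\varphi(t_*)\,dx-\int_0^1\!\!\int_0^1\varphi(P_u)\,dx\,m(u)\,du=(2-\rho)\varphi(1).\tag{12}$$
Since $\|P_u'\|=4u/\sqrt3=\sqrt{12}\int P_u$, equations (9) and (12) also give
$$\|t_*'\|+\int_0^1\|P_u'\|\,m(u)\,du=A(2-\rho).\tag{13}$$

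We turn this into a finite scheme. Extend each path $t\in\{t_*,P_u\}$ by zero outside $[0,1]$. For an integer $L$ and a uniform $U\in[0,1]$, set
$$t_j=\frac1L\Big\lfloor L\,t\Big(\frac{j-U}{k-1}\Big)\Big\rfloor,\qquad0\le j\le k.$$
For $\varphi(0)=0$, we have
$$\mathbb E\sum_j\varphi(t_j)=(k-1)\int_0^1\varphi(\lfloor Lt\rfloor/L)\,dx.$$
By Cauchy–Schwarz on each step, the increments have norm at most $(k-1)^{-1/2}\|t'\|+\sqrt k/L$.

Only finitely many discrete paths occur as $u$ and $U$ vary. Collecting their coefficients in (12) and dividing by $(k-1)(2-\rho)$ therefore gives a scheme. By (13), its cost is at most $A(k-1)^{-3/2}+O(1/L)$. By Lemma 1, every optimal sequence satisfies
$$\limsup N\le\begin{cases}A(k-1)^{-3/2}&\text{for task }(+),\\ \sqrt2\big(A(k-1)^{-3/2}+1/g\big)&\text{for task }(\pm).\end{cases}\tag{14}$$

App. A.3 shows that this construction is asymptotically the only optimum. To state the result, view a filter as the unit vector $x\mapsto\sqrt k\,h_{\lceil kx\rceil}$ of $L^2(0,1)$. The normalised derivatives of $P_u$ and $t_*$ are
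$$h^{\rm ramp}(x)=\sqrt3(1-2x),\qquad h^{\rm split}(x)=\begin{cases}\sqrt3(1+2x)&\text{if }x<(\rho-1)/2,\\ -\sqrt3(3-2x)&\text{if }x>(3-\rho)/2,\\ 0&\text{otherwise.}\end{cases}$$
We record the bias through $u=\max_j|S_j|/|s|\in[0,\infty]$. A channel with $H=0$ first switches at contrast $\delta/u$.

**Theorem 2.** *For each $k$, take an optimal sequence, and a subsequence along which $N$ and the law of the random channel converge. Call the limiting norm $N_k$. As $k\to\infty$, the following hold, with filters taken up to sign.*

1. *For task $(+)$, $k^{3/2}N_k\to A$. The pair (filter, $u$) converges in law. With probability $2/(3(2-\rho))\approx0.901$, the limit is $(h^{\rm split},1)$. The remaining mass is on $(h^{\rm ramp},u)$, with density*
$$\frac{2\theta}{3\pi}\cdot\frac{u^{3/2}}{(1+\theta u)\sqrt{1-u}},\qquad0<u<1.$$
*In the limit, split channels have $\xi\in\{(1,0),(0,1)\}$ and ramp channels have $\xi\in\{(-1,0),(0,-1)\}$.*
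2. *For task $(\pm)$, $k^{3/2}N_k\to2^{7/6}A$. The limit of (filter, $u$) has the preceding law with probability $2^{-2/3}$, and is $(h^{\rm ramp},\infty)$ otherwise. Split channels have $\xi=(1,1)/\sqrt2$ and ramp channels have $\xi=-(1,1)/\sqrt2$.*
3. *In both tasks, for every $C$ and all large enough $k$, every optimal sequence eventually has more than $C$ channels.*

For task $(+)$, the hand design thus exceeds the optimal norm by a factor of order $\sqrt k$. The split filter is cheaper because it spreads over many taps, but its response still depends on the contrast. The ramp channels cancel this dependence, with one bias for each contrast level.

## 3 From pulses to disks

Consider images on $\mathbb Z^2\cap[-2M,2M]^2$ that equal $f$ on the centred disk of radius $r$ and $b$ outside it, with $b,f\in[0,1]$ and $f-b\ge\delta$. The radius is a real number in $[\eta M,M]$, for a fixed $\eta\in(0,1)$. Filters are $2\times2$, and windows are indexed by their centres $x$.

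Larger disks have more boundary windows, which changes the radial weight profile. Let $r_0=M(1-\eta)/\log(1/\eta)$ be the logarithmic mean of the extreme radii. Define
$$W(r)=\Big(\frac{r_0}r-1\Big)\mathbf 1_{[\eta M,M]}(r),\qquad B^2=\int W(r)^2\,r\,dr,\qquad N=\frac{\delta\mathcal N}B.$$
Accuracy and the random channel are defined as before. A *Roberts cross* has entries $1/\sqrt2$ and $-1/\sqrt2$ on one diagonal, and zeros on the other.

**Theorem 3** (App. B). *For this task, every accurate sequence has $\liminf N\ge\sqrt{2/\pi}$, and a one-channel sequence attains the bound. If an accurate sequence has $N\to\sqrt{2/\pi}$, then with probability tending to one its random channel has, up to $o(1)$ errors, a Roberts cross as filter, bias $|s|=1/\sqrt2$, and normalised weight map proportional to*
$$W(|x|)\,\big\langle x/|x|,\,e\big\rangle_+,$$
*where $e$ is a unit vector along the nonzero diagonal of the filter.*

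Each channel therefore selects a diagonal and reads one side of the disk, with a cosine angular profile. This resembles the one-sided cone observed in [5], although the theorem covers only $2\times2$ filters.

## 4 Conclusion

For noiseless pulses, at high resolution and small minimal contrast, vanishing weight decay selects the hand-designed solution when filters have at most ten taps. For long filters it selects a network with many channels, which nevertheless has a short description: two filters and one distribution of biases. The exact optimum for a fixed $k\ge11$, larger filters on disks, the effects of noise and blur, and convergence of gradient descent remain open.

## A Details for the pulse exercise

### A.1 Proof of Lemma 2

For $\varepsilon,L>0$, the open event $\{|H|>\varepsilon,\ |s|<L\}$ has probability at most $2L\delta/\varepsilon$. Hence $H=0$ almost surely on $\{|s|<\infty\}$ in the limit.

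**A signed average over the intensities.** Fix finitely many contrasts $\gamma_i$, with $\gamma_i\ge1$ for task $(+)$ and $|\gamma_i|\ge1$ for task $(\pm)$. Fix real numbers $\nu_i$ with
$$\sum\nu_i=1,\qquad\sum\nu_i\gamma_i=0.$$
Let $\chi$ be a smooth probability density with compact support in $(0,1)$, and let $\chi_\delta=\sum\nu_i\chi(\cdot-\delta\gamma_i)$. Taylor's formula gives $\chi_\delta-\chi=O(\delta^2)$. Define a signed measure $\mu$ on pairs $(b,f)$ by
$$\int F\,d\mu=\sum_i\nu_i\int F(b,b+\delta\gamma_i)\chi(b)\,db+\int F(b,1)(\chi_\delta-\chi)(b)\,db.$$
For small $\delta$ it is supported on allowed intensities. It has mass $1$ and bounded total variation, and both marginals equal $\chi_\delta$.

Apply the functional $\Lambda=\sum_rw_r\int(\cdot)\,d\mu$ to the network. Accuracy gives
$$\Lambda\mathcal R=-(1+o(1))\|w\|^2.$$

Since $\sum w_r=0$, terms independent of $r$ vanish. These include $b_a$ and the windows containing pixel $0$. For the same reason, we may subtract $\sigma(\beta+Hb)$ from each neuron. Background windows then give zero. Foreground windows also give zero, because the marginals agree.

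By (1), the neuron at position $x$ on side $\pm$ therefore contributes $a^\pm(x)\sum_{j=1}^{k-1}w_{x+j}E_j^\pm$, where
$$E_j^\pm=-\delta\int\psi(S_j^\pm,s)\chi(b)\,db+O(\delta^2),\qquad\psi(T,s)=\sum_i\nu_i\big[\sigma(s)-\sigma(s+\gamma_iT)\big].\tag{15}$$
The error is uniform over unit filters and all biases.

The function $\psi$ vanishes when $|s|\ge|T|\max|\gamma_i|$. So it is bounded and continuous on $[-\sqrt k,\sqrt k]\times[-\infty,\infty]$. Moreover, $\|w_{\cdot+j}-w\|=O(M)=o(\|w\|)$. Summing over positions and channels yields
$$N\,\mathbb E\Big[\chi(b)\sum_\pm\xi^\pm\sum_{j=1}^{k-1}\psi(S_j^\pm,s)\Big]\longrightarrow1.\tag{16}$$
Letting $\chi$ approach $1$ in $L^1$, we obtain the corresponding equality for the limit law, without the factor $\chi$.

**Identifying the test functions.** Put $\Psi(t)=-\sum\nu_i(|\gamma_i|t-1)_+$. For finite $s\ne0$, the relation $\sum\nu_i\gamma_i=0$ gives
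$$\psi(T,s)=-|s|\sum_i\nu_i(-\gamma_iT/s-1)_+.$$
For task $(+)$ this equals $|s|\Psi((-T/s)_+)$. For task $(\pm)$, choose the weighted contrasts symmetric under $\gamma\mapsto-\gamma$; it then equals $\frac12|s|\Psi(|T/s|)$. The values at $s=0$ and $s=\pm\infty$ agree with our conventions. Since $S_j^-=-S_{k-j}$ when $H=0$, we obtain (4) for this $\Psi$.

Every continuous piecewise linear test function that vanishes near $0$ and has $\Psi_0=1$ arises in this way, with kinks at the points $1/|\gamma_i|$. Linearity removes the condition on $\Psi_0$. Any test function is a pointwise limit of such functions with the same affine tail and a common bound $O(t)$. Dominated convergence proves (4).

**Bounded width.** With at most $C$ channels, pass to a subsequence along which the probability, $h$ and $\xi$ of each channel converge. We may also assume that each affine function $b\mapsto s$ either converges, in which case $H\to0$, or tends locally uniformly to $\pm\infty$ away from at most one point.

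The limit of (16) then reads $\int\chi G=1$ for all $\chi$, where $G$ is continuous outside a finite set independent of the $\nu_i,\gamma_i$. So $G=1$ outside that set. Fixing one such $b\in(0,1)$ and repeating the previous step gives the required pair. ∎

### A.2 Proof of Proposition 1

Let $\Delta$ be the triangle of allowed $(b,f)$, and let $O=(\frac12,\frac12)$. Choose one affine equation $\ell$ for each line crossing the interior of $\Delta$. The functions $\sigma(\ell)$ have distinct kinks, so on $\Delta$ they are linearly independent modulo affine functions.

Define a linear functional $\mathcal L$ by evaluating these functions, and all affine functions, at $O$. For any affine $\ell$ we then have $\mathcal L\sigma(\ell)=\sigma(\ell(O))$, with one exception. If $\ell(O)\ne0$ and $\ell(O)\ell\le0$ throughout $\Delta$, then $\mathcal L\sigma(\ell)=\sigma(\ell(O))-|\ell(O)|$. Call such a neuron *separating*.

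All neurons of a channel share the value $\ell(O)=\beta+H/2=:\beta'$. Evaluating (1) at $(0,\delta)$ and $(1-\delta,1)$ shows that a separating neuron satisfies
$$-\operatorname{sgn}(\beta')\Big(S_j^\pm-\frac H2\Big)\ \ge\ \frac{|\beta'|}\delta+\frac{|H|(1-\delta)}{2\delta}\ \ge\ \frac{|\beta'|}\delta+\frac{|H|}2.$$
Flat windows, which have $0$ or $H$ in place of $S_j^\pm$, are never separating.

The vectors $v^\pm=(\mp\operatorname{sgn}(\beta')(S-H/2)-|H|/2)_+$ are paths with $\|\nabla v^+\|^2+\|\nabla v^-\|^2\le\|h\|^2$. For $\beta'\ne0$, the set $I^\pm$ of separating indices has at most $n(\delta v^\pm/|\beta'|)$ elements.

For $k\le7$, repeat the proof of Lemma 3 with (8) replaced by $\|d\|\ge p^{-1/2}\ge1-(p-1)/3$. This gives $n(t)\le(k-1)\|\nabla t\|/\sqrt2$ for every path. Hence
$$|\beta'|\,|I^\pm|\le\delta(k-1)\|\nabla v^\pm\|/\sqrt2.$$

Applying $\mathcal L$ to the identity $\mathcal R=r$ gives
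$$r=\text{const}-\sum_c|\beta_c'|\sum_\pm\sum_{j\in I_c^\pm}a_c^\pm(r-j).$$
Multiply by $w_r$, sum over $r$, and use Cauchy–Schwarz. We obtain $\|w\|^2\le\delta(k-1)\mathcal N\|w\|/\sqrt2$, which is the lower bound. The upper bound follows from the proof of Lemma 1. ∎

### A.3 Proof of Theorem 2

We prove items 1 and 2 for any admissible pairs that obey the bound (14). Throughout, $k^{3/2}/g\to\sqrt{12}$.

**The optimal norm.** By (7) and (14) for task $(+)$, $\limsup k^{3/2}K\le A$. Suppose $k^{3/2}K\to A_0$ along a subsequence. Take paths with values in $[0,1]$ that attain (5) up to a factor $1+o(1)$, and interpolate them linearly on the grid $j/k$.

The interpolants have derivative norm $\sqrt k\|\nabla t\|$, which is bounded. Along a further subsequence they converge, uniformly and weakly in $H^1_0$, to some $t$ with maximum $1$. Semicontinuity and Lemma 4 give
$$A_0|\{t\ge1\}|\ \ge\ \|t'\|+\sqrt{12}\int_{t<1}t\ \ge\ A|\{t\ge1\}|.$$
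The middle term is positive, so $A_0\ge A$. Thus $k^{3/2}K\to A$.

Equations (7) and (14) now give the limits of $k^{3/2}N_k$, because $A+\sqrt{12}=2^{2/3}A$. They also give $\mathbb EQ\to1$, so $Q\to1$ in probability.

**Near equality in (6).** For a path $v$ with $\|\nabla v\|\le1$, let $V_k$ interpolate $v_j/\sqrt k$ on the grid $j/k$, and put $\zeta_k=z/\sqrt k$. Then $\|V_k'\|=\|\nabla v\|$. Suppose that $V_k\to V$ uniformly, $\zeta_k\to\zeta\in[0,\infty]$, and $\|\nabla v\|\to l>0$.

If $[\Phi](v,z)\to l$, then $0<\zeta<\infty$, since otherwise its positive part tends to zero. Fatou's lemma and Lemma 4 give
$$l\ \le\ A\zeta|\{V\ge\zeta\}|-\sqrt{12}\int_{V<\zeta}V\ \le\ \|V'\|\ \le\ l.$$
Hence $V=\zeta t_*$ and $\|V'\|=l$.

If $[\Phi](v,z)\to-l$, use $\Phi(t)\ge-t/g+K\mathbf 1_{t\ge1}$ together with (2). This forces $\sqrt{12}\int V=l$, so $V=l\sqrt3\,x(1-x)$. It also forces $Kz\,\#\{j:v_j\ge z\}\to0$, so $\zeta\ge\max V$ or $\zeta=0$. For task $(+)$, $\zeta=0$ is impossible, since then $[\Phi](v,z)\to0$.

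In every case, $V>0$ on $(0,1)$.

**The limiting channels.** The rescaled partial sums, the rescaled bias and $\xi$ lie in a compact metric space, using uniform convergence for functions. By Skorokhod's representation, along a subsequence we may assume that they converge almost surely and that $Q\to1$ almost surely.

For task $(+)$, $Q\to1$ implies $|\xi^\pm|-\|\nabla v^\pm\|\to0$ and $\|\nabla v^+\|^2+\|\nabla v^-\|^2\to1$. Each of the two paths whose norm does not vanish is then in near equality. Their supports are disjoint, so exactly one survives. For task $(\pm)$, we get $\xi\to\pm(1,1)/\sqrt2$, and $|S|$ is in near equality with $l=1$.

In both tasks the rescaled $S$ has a continuous limit with absolute value $V$, so this limit is $\pm V$. The filters converge weakly to $\pm V'$, which has norm $1$, and therefore converge in $L^2$. Thus a limiting channel is one of the following:

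- a split filter, with $u=1$ and the positive value of $\xi$ stated in the theorem;
- a ramp, with the negative value of $\xi$, and with $u\in[0,1]$ or, for task $(\pm)$ only, $u=\infty$.

**The law of the biases.** Let $p_*$ be the probability of the split filter, and let $p(du)$ be the distribution of $u$ on ramp channels. Put $A'=A$ for task $(+)$ and $A'=A+\sqrt{12}$ for task $(\pm)$. For continuous test functions vanishing near $0$, dominated convergence in (4) gives
$$\frac{\Psi_0}{A'}=p_*\frac{\int\Psi(t_*)}{\|t_*'\|}-\int_{(0,1]}\frac{\int\Psi(P_u)}{\|P_u'\|}\,p(du)-\frac{\Psi_1\,p(\{\infty\})}{\sqrt{12}}.\tag{17}$$

With $\Psi_1=0$, this is an equality of measures on the levels $(0,1]$. Comparing the atoms at $1$ gives
$$p_*=\frac{\|t_*'\|}{A'(2-\rho)}.$$
Comparing densities shows that the measure $\tilde m(du)=A'(2-\rho)\,p(du)/\|P_u'\|$ satisfies (11) for almost every $y$.

That equation has only one nonnegative solution. Indeed, integrating its left side against $(y-y_0)^{-1/2}$ over $y>y_0$ gives $\frac\pi2\int_{(y_0,1]}u^{-1/2}\,\tilde m(du)$, and these numbers determine $\tilde m$. Hence $\tilde m(du)=m(u)\,du$. By (13), $p_*+p((0,1])=A/A'$.

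For task $(\pm)$, taking $\Psi(t)=(t-1)_+$ in (17) gives $p(\{\infty\})=\sqrt{12}/A'$. In both tasks these masses sum to $1$, so none remains at $u=0$. Substituting (9) and the formula for $m$ gives the stated laws. They do not depend on the subsequence, which proves items 1 and 2.

**The number of channels.** If item 3 failed for some $C$, Lemma 2 would give admissible pairs obeying (14), supported on at most $C$ points, for arbitrarily large $k$. The limiting law of $u$ would be supported on at most $C$ points. This contradicts its continuous part. ∎

## B Details for the disk exercise

**Reduction.** We have $\int W\,dr=0$ and $\int rW\,dr=-B^2$, and $B$ is a constant multiple of $M$. Use the measure $\mu$ of App. A.1 and the functional $\Lambda=\int W(r)\int(\cdot)\,d\mu\,dr$. Accuracy gives $\Lambda\mathcal R=-(1+o(1))B^2$, and flat windows again contribute nothing.

For a window centred at $x$ with $\eta M-1\le|x|\le M+1$, put $\omega=x/|x|$. Its pixel $x+\epsilon$ enters the disk at radius $|x|+\langle\epsilon,\omega\rangle+O(1/M)$. So a nonempty proper subset $P$ of the window is the foreground for a range of radii of length $\ell_P(\omega)+O(1/M)$, where
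$$\ell_P(\omega)=\Big(\min_{\epsilon\notin P}\langle\epsilon,\omega\rangle-\max_{\epsilon\in P}\langle\epsilon,\omega\rangle\Big)_+.$$

Define $E_P$ by (15), with $\sum_{\epsilon\in P}h_\epsilon$ in place of $S_j^\pm$. The value of $\Lambda$ on the neuron at $x$ is $W(|x|)\sum_P\ell_P(\omega)E_P+O(\delta/M)$. On the $O(M)$ windows near the two extreme circles, the error is $O(\delta)$ instead. The errors therefore have total Euclidean norm $O(\delta\sqrt M)=o(\delta B)$. Other windows are always flat.

Put $Y_P(x)=W(|x|)\ell_P(\omega)/B$ and $\xi_P=\langle a,Y_P\rangle/\|a\|$. Riemann sums give $\langle Y_P,Y_{P'}\rangle\to\int_{S^1}\ell_P\ell_{P'}$. Take a subsequence with bounded $N$, and pass to the limit as in App. A.1, with $\Psi=\mathbf 1_{t\ge1}$. We obtain
$$1=N\,\mathbb E\Big[\mathbf 1_{0<|s|<\infty}\,|s|\sum_{P\text{ active}}\xi_P\Big],\qquad\sum_{P\text{ active}}\xi_P\le\|G\|_{L^2(S^1)}.\tag{18}$$
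Here $t=-h/s$ has sum zero, a set $P$ is *active* if $\sum_{\epsilon\in P}t_\epsilon\ge1$, and $G=\sum_{P\text{ active}}\ell_P$.

**The extremal filter.** We claim that $\|G\|^2\le\frac\pi2\|t\|^2$.

Number the four pixels cyclically. The eight octants of directions correspond to the ordered pairs $(i,i')$ of adjacent pixels. At angle $\vartheta\in(0,\pi/4)$ from the nearest axis, the successive foregrounds are $\{i\}$, $\{i,i'\}$ and the complement of $\{i+2\}$. Their lengths are $\sin\vartheta$, $\cos\vartheta-\sin\vartheta$ and $\sin\vartheta$.

Put $n_i=\mathbf 1_{t_i\ge1}+\mathbf 1_{t_{i+2}\le-1}$. Integrating over the octants gives
$$\|G\|^2=\Big(\frac\pi4-\frac12\Big)\sum_in_i^2+\sum_{\text{active sides }\{i,i'\}}\Big[\frac\pi2-1+\Big(1-\frac\pi4\Big)(n_i+n_{i'})\Big].$$
Let $p=\sum n_i=\#\{i:|t_i|\ge1\}$, and let $q$ be the number of active sides. Since $n_i^2\le2n_i$ and each pixel lies on two sides,
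$$\|G\|^2\le p+(\pi/2-1)\,q.$$

Clearly $p\le\|t\|^2$. Opposite sides have opposite sums, and the sums on two adjacent sides are coordinates of $t$ in an orthonormal system. So $q\le\min(2,\|t\|^2)$, which proves the claim. As $\|t\|=1/|s|$, (18) gives $N\ge\sqrt{2/\pi}$.

If $N=\sqrt{2/\pi}$, all these bounds are equalities almost surely. Then $p=q=\|t\|^2$, so the entries of $t$ lie in $\{0,\pm1\}$. The zero sum forces $p=2$, and $n_i^2=2n_i$ forces $t_i=1$ and $t_{i+2}=-1$ for some $i$. Thus $h$ is a Roberts cross and $|s|=1/\sqrt2$. Moreover $G(\omega)=\sqrt2\langle\omega,e\rangle_+$, where $e$ points from pixel $i$ to pixel $i+2$. Equality in the second part of (18) says that $a$ is asymptotically aligned with $\sum_{P\text{ active}}Y_P$, which is the stated weight map.

**Attainment.** Let $e=(1,1)/\sqrt2$. At $x=z+(\frac12,\frac12)$, use the neuron $\sigma(1-(y_z-y_{z+(1,1)})/\delta)$ with weight
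$$a(x)=\frac{\sqrt2}\pi\Big(\frac{r_0}{|x|}-1\Big)\langle x/|x|,e\rangle_+\qquad(\eta M-1\le|x|\le M+1),$$
and weight zero elsewhere.

Where the weight is nonzero, the neuron outputs $1$, except that it outputs $0$ where a lattice diagonal leaves the disk. Each diagonal containing a foreground pixel leaves once, and the diagonals are $1/\sqrt2$ apart. Uniformly in $r$, the weights at these exits sum to
$$\frac2\pi W(r)\int_{-r}^r\sqrt{1-\tau^2/r^2}\,d\tau+o(M)=r_0-r+o(M).$$
With a suitable final bias, the output is therefore $r+o(M)$. Finally, $\|h\|=\sqrt2/\delta$ and $\|a\|\sim B/\sqrt\pi$, so $N\to\sqrt{2/\pi}$. ∎
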